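# The second graph $p$-Laplacian eigenvalue as the max–min of a spectral energy function: the exceptional exponent $p=4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deidda, Segala and Putti introduced spectral energy functions $\mathcal E_{p,k}$ of edge and node weights for $p\in(2,\infty)$. They proved that the max–min of the first one yields the first Dirichlet eigenvalue of the graph $p$-Laplacian. We ask when the max–min of $\mathcal E_{p,k}$, $k\ge2$, yields the $k$-th variational eigenvalue. We prove that $\mathcal E_{p,2}$ does so on every connected graph without boundary if and only if $p=4$. For each other $p>2$ there is a graph on which it yields no eigenvalue at all. For $k\geq3$, and for $k=2$ with a boundary, there are counterexamples for every $p>2$. The case $p=4$ rests on a cubature theorem: in every dimension, the nodal set of a spherical harmonic of degree three carries a positive cubature formula of degree five.

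## 1. Introduction

The eigenpairs of the graph $p$-Laplacian $\Delta_p$ are the critical points and values of the quotient
$$\mathcal R_p(f)=\frac{\|\nabla f\|_p^p}{\|f\|_p^p}.$$
A min–max principle selects as many *variational* eigenvalues as there are internal nodes, but the whole spectrum can be much larger [1, 3, 5]. It is therefore hard to know which eigenvalue a given method has produced. On a connected graph without boundary the first eigenvalue is zero, and the one used for clustering is the second [2].

Deidda, Segala and Putti [4] approach the problem through linear Laplacians with edge weights $\mu$ and node weights $\nu$. Their $k$-th energy function $\mathcal E_{p,k}(\mu,\nu)$ is built from the $k$-th linear eigenvalue. They show that its differentiable saddle points give eigenpairs of $\Delta_p$, and they note that the position of these eigenpairs in the spectrum is not identified. For $k=1$ they prove more. With no differentiability assumption, $\max_\nu\min_\mu\mathcal E_{p,1}$ yields exactly the first Dirichlet eigenpair.

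In this work we ask whether the same max–min identifies any higher variational eigenvalue on all graphs. The difficulty is that optimizing the weights tends to make the linear eigenvalue multiple, and then the energy function need not be differentiable. We find that, for $p>2$ and $k\ge2$, the answer is positive in exactly one case: $k=2$, no boundary, and $p=4$. In that case, at every max–min point, the linear eigenspace contains a second eigenfunction of $\Delta_4$, whatever its dimension.

We first show that, without boundary, the max–min of $\mathcal E_{p,2}$ computes a Poincaré constant for Hilbert-valued maps. This adapts the known duality between eigenvalue optimization and graph embeddings [6, 13]. The question becomes whether the Hilbert-valued and scalar constants agree.

For Dirichlet conditions, or for functions centred at their mean, they agree for all $p$ by the Gaussian averaging of Marcinkiewicz and Zygmund [10]; see [8, 9] for vector-valued eigenvalues and Poincaré constants. The second eigenvalue involves instead the nonlinear centring condition $\sum|f|^{p-2}f=0$. Random projections destroy this condition, so averaging gives only a comparison up to a constant factor.

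For $p=4$, the projections that preserve the condition form the zero set of a harmonic cubic. We prove that the fourth moments of a Gaussian can always be reproduced inside such a set. In the plane this is the three-point Gauss rule. In $\mathbb R^3$ the closest result is due to Hitchin [7], who determined which harmonic cubics vanish on a regular icosahedron, a particular cubature formula of degree five. An open set of harmonic cubics vanish on none. We know of no earlier result covering all harmonic cubics in any dimension above two.

## 2. Preliminaries and Notation

Let $\mathcal G=(V,E,\omega)$ be a finite graph with positive edge weights and a possibly empty boundary $B\subset V$. We always assume that $\mathcal G$ and the subgraph induced by $V\setminus B$ are connected, and that $N=|V\setminus B|\ge2$. Functions vanish on $B$. Each edge is given one orientation, and $\nabla f(u,v)=\omega_{uv}(f(v)-f(u))$. Throughout,
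$$2<p<\infty,\qquad r=\frac p{p-2},\qquad \phi(t)=|t|^{p-2}t,$$
and $\phi$ acts entrywise on vectors. The eigenvalue equation is $\Delta_pf:=\nabla^T\phi(\nabla f)=\lambda\phi(f)$.

For maps $F$ with values in a Euclidean space we define $\|F\|_p$, $\|\nabla F\|_p$ and $\mathcal R_p(F)$ using the Euclidean length $|\cdot|$ at each node or edge. We call $F$ *balanced* if
$$\sum_u|F(u)|^{p-2}F(u)=0 .$$
This says that $c=0$ minimizes $\|F-c\|_p$. When $B=\emptyset$, every map therefore has a balanced translate.

The variational eigenvalue $\lambda_k(\Delta_p)$ is the min–max of $\mathcal R_p$ over symmetric sets of Krasnoselskii genus at least $k$ [5]. In particular, it is at most the maximum of $\mathcal R_p$ on any $k$-dimensional subspace. We also need the following characterization.

**Theorem 2.1** (from [1, 2]). *If $B=\emptyset$, then $\lambda_2(\Delta_p)$ is the smallest positive eigenvalue of $\Delta_p$. It is the minimum of $\mathcal R_p$ over nonzero balanced scalar functions, and every minimizer is an eigenfunction.*

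For nonnegative weights $\mu$ on $E$ and $\nu$ on $V\setminus B$, put
$$\|\nabla F\|_\mu^2=\sum\mu\,|\nabla F|^2,\qquad\|F\|_\nu^2=\sum\nu\,|F|^2,\qquad\Delta_\mu=\nabla^T\operatorname{diag}(\mu)\nabla.$$
The $k$-th eigenvalue of $\Delta_\mu f=\lambda\nu f$ is given by
$$\frac1{\lambda_{(\mu,\nu),k}}=\inf\big\{t\ge0:\ \|f\|_\nu^2\le t\|\nabla f\|_\mu^2\ \text{ on some subspace of codimension }k-1\big\}.\tag{2.1}$$
This agrees with the $k$-th well defined eigenvalue of [4] whenever the latter exists, and it makes sense for all weights. The energy functions of [4] and their max–min values are
$$\mathcal E_{p,k}(\mu,\nu)=\frac1{\lambda_{(\mu,\nu),k}}+\frac{\|\mu\|_r^r}r-\frac{\|\nu\|_r^r}r,\qquad S_{p,k}=\sup_{\nu\ne0}\,\inf_\mu\,\mathcal E_{p,k}(\mu,\nu).$$

**Definition 2.2.** A pair $(\mu^*,\nu^*)$ is a *max–min point* if $\nu^*$ attains this supremum and $\mu^*$ minimizes $\mathcal E_{p,k}(\cdot,\nu^*)$. The function $\mathcal E_{p,k}$ is *exact* on $\mathcal G$ if $S_{p,k}=\lambda_k(\Delta_p)^{-2/p}$.

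In this language, [4, Theorem 4.2] and its proof show that $\mathcal E_{p,1}$ is exact whenever $B\neq\emptyset$.

## 3. An Equivalent Formulation of the Max–Min Problem

The two mass terms in $\mathcal E_{p,k}$ only fix the scale of the weights. The next lemma, proved in Appendix A, makes this precise.

**Lemma 3.1.** *Let $T_k(\nu)=\inf_{\|\mu\|_r=1}1/\lambda_{(\mu,\nu),k}$. Then $S_{p,k}=\sup_{\|\nu\|_r=1}T_k(\nu)$. If $0<S_{p,k}<\infty$, the max–min points are the pairs $S_{p,k}^{1/r}(\hat\mu,\hat\nu)$, where $\hat\nu$ attains this supremum and $\hat\mu$ attains $T_k(\hat\nu)$.*

For the rest of this section let $B=\emptyset$, and define
$$\Lambda_p=\min\{\mathcal R_p(F):\ F:V\to\mathbb R^N\text{ nonzero and balanced}\}.\tag{3.1}$$
A nonzero balanced map is not constant, so $0<\Lambda_p\le\lambda_2(\Delta_p)$.

**Proposition 3.2.** *Let $B=\emptyset$. Then $S_{p,2}=\Lambda_p^{-2/p}$, and max–min points exist. At each of them $\lambda_{(\mu^*,\nu^*),2}=\Lambda_p^{2/p}$, and there is a minimizer $F$ of (3.1) such that*
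$$\mu^*=S_{p,2}^{1/r}\frac{|\nabla F|^{p-2}}{\|\nabla F\|_p^{p-2}},\qquad\nu^*=S_{p,2}^{1/r}\frac{|F|^{p-2}}{\|F\|_p^{p-2}},\qquad\Delta_{\mu^*}F=\Lambda_p^{2/p}\,\nu^*F.\tag{3.2}$$

*Proof.* Write $\operatorname{Var}_\nu F=\min_c\|F-c\|_\nu^2$, and suppose that $\nu$ is positive on at least two nodes. Constants are first eigenfunctions of the linear problem. Applying the Rayleigh principle to each component of $F$ gives
$$\lambda_{(\mu,\nu),2}=\inf\{\|\nabla F\|_\mu^2:\ \operatorname{Var}_\nu F=1\}.$$
The objective is bilinear in $\mu$ and in the Gram matrix of $F$, and the feasible Gram matrices form a convex set. By the minimax theorem [12], we may exchange the infimum with the maximum over the compact convex set $\{\mu\geq0:\|\mu\|_r\le1\}$. That maximum is attained by upper semicontinuity. Since $r$ is conjugate to $p/2$, we obtain
$$T_2(\nu)=\max\Big\{\frac{\operatorname{Var}_\nu F}{\|\nabla F\|_p^2}:\ F\text{ nonzero and balanced}\Big\}.\tag{3.3}$$
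If $\nu$ is supported on one node, both sides vanish.

For balanced $F\ne0$ and $\|\nu\|_r=1$, Hölder's inequality gives
$$\operatorname{Var}_\nu F\le\|F\|_\nu^2\le\|F\|_p^2,$$
with equality throughout exactly when $\nu=|F|^{p-2}/\|F\|_p^{p-2}$. Hence $T_2$ has maximum $\Lambda_p^{-2/p}$ on the unit sphere. Lemma 3.1 now gives the value of $S_{p,2}$, the existence of max–min points, and the value of $\lambda_{(\mu^*,\nu^*),2}$.

Let $(\hat\mu,\hat\nu)$ be a normalized max–min point, and let $F$ attain (3.3) for $\hat\nu$. By the last display, $F$ minimizes (3.1) and $\hat\nu$ has the stated form. Moreover,
$$\|\nabla F\|_p^2=\lambda_{(\hat\mu,\hat\nu),2}\operatorname{Var}_{\hat\nu}F\le\|\nabla F\|_{\hat\mu}^2\le\|\nabla F\|_p^2 .$$
Equality on the right determines $\hat\mu$. Equality on the left puts each component of $F$ in the kernel of the positive semidefinite form $\|\nabla f\|_{\hat\mu}^2-\Lambda_p^{2/p}\operatorname{Var}_{\hat\nu}f$. Since $\sum\hat\nu F=0$, this is the eigenvalue equation in (3.2). ∎

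**Remark 3.3.** Suppose that at some max–min point the solution space of $\Delta_{\mu^*}f=\lambda_{(\mu^*,\nu^*),2}\,\nu^*f$ is one-dimensional. Then $F$ takes values in a line, so $\Lambda_p=\lambda_2(\Delta_p)$. Thus $\mathcal E_{p,2}$ can fail to be exact only if the linear eigenvalue is multiple at every max–min point.

## 4. Variational Eigenvalues as Max–Min Values of the Energy Functions

We collect the main statements here and prove them in the subsections that follow. The first is the counterpart of [4, Theorem 4.2] for the second eigenpair.

**Theorem 4.1.** *Let $B=\emptyset$. Then $\mathcal E_{4,2}$ is exact. At every max–min point $(\mu^*,\nu^*)$, the linear eigenvalue $\lambda_{(\mu^*,\nu^*),2}$ has an eigenfunction $f$ such that*
$$\lambda_{(\mu^*,\nu^*),2}^2=\lambda_2(\Delta_4),\qquad \Delta_4f=\lambda_2(\Delta_4)f^3 .$$
*If the second eigenfunction of $\Delta_4$ is unique up to scalar factors, then the max–min point is unique.*

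The second shows that none of the three conditions $p=4$, $k=2$, $B=\emptyset$ can be dropped.

**Theorem 4.2.** *Let $p\in(2,\infty)$.*

1. *If $p\ne4$, there is a weighted complete graph on $28$ nodes, with $B=\emptyset$, such that $0<S_{p,2}^{-p/2}<\lambda_2(\Delta_p)$. At every max–min point of this graph, $\lambda_{(\mu^*,\nu^*),2}^{p/2}$ is not an eigenvalue of $\Delta_p$.*
2. *For each $k\ge2$ there is a graph with $B\ne\emptyset$, and for each $k\ge3$ a graph with $B=\emptyset$, such that $S_{p,k}<\lambda_k(\Delta_p)^{-2/p}$.*

The main step towards Theorem 4.1 does not involve graphs.

**Theorem 4.3.** *Let $C$ be a harmonic homogeneous cubic polynomial on $\mathbb R^d$. There are finitely many vectors $x_j\in\mathbb R^d$ such that*
$$C(x_j)=0\ \text{ for all }j,\qquad\sum_j\langle x_j,y\rangle^4=|y|^4\ \text{ for all }y\in\mathbb R^d.\tag{4.1}$$
*Consequently, the unit sphere has a cubature formula with positive weights, exact up to degree five, whose nodes all lie in $\{C=0\}$.*

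**Example 4.4.** The positive eigenvalues of the unweighted triangle are $2^{p-1}+1$ and $(1+2^{1/(p-1)})^{p-1}$ [1]. Its equilateral embedding has Rayleigh quotient $3^{p/2}$, which is smaller than both when $p>4$. So for $p>4$ exactness already fails on three nodes.

For $p=4$ we have $3^{p/2}=2^{p-1}+1=9$, and suitable constant weights form a max–min point. The linear eigenspace is the plane of functions with zero sum. Only three of its lines consist of second eigenfunctions of $\Delta_4$, namely those spanned by the permutations of $(1,-1,0)$.

### 4.1. Cubature on the Zero Set of a Harmonic Cubic

We identify a cubic form $C$ and a quartic form $Q$ with their symmetric multilinear forms. For symmetric matrices $X,Y$ we set
$$C[X]_i=\sum_{j,k}C_{ijk}X_{jk},\qquad Q[X,Y]=\sum_{i,j,k,l}Q_{ijkl}X_{ij}Y_{kl}.$$
Thus $C$ is harmonic when $C[I]=0$, and $Q$ is harmonic when $Q[I,\cdot]=0$.

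The first ingredient is an index bound. Its proof uses the classical linear factorization of $|x|^2$ by Clifford matrices.

**Lemma 4.5.** *If $R$ is a harmonic quartic form on $\mathbb R^d$, then $R[Y,Y]\le0$ on some $d$-dimensional space of symmetric matrices.*

*Proof.* Take real symmetric $n\times n$ matrices $\gamma_1,\dots,\gamma_d$ with $\gamma_i\gamma_k+\gamma_k\gamma_i=2\delta_{ik}I$. For instance, let $n=2^d$ and
$$\gamma_i=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(d-i)}.$$
On symmetric $d\times d$ arrays with entries in $\mathbb R^n$, consider $\widehat R(Y)=\sum R_{ijkl}\langle Y_{ij},Y_{kl}\rangle$. This is the direct sum of $n$ copies of the form $R[\cdot,\cdot]$.

Given $\psi_1,\dots,\psi_d\in\mathbb R^n$, put $Y_{ij}=\gamma_i\psi_j+\gamma_j\psi_i$. Since $Y_{ii}=2\gamma_i\psi_i$, these arrays form a space of dimension $nd$. The symmetry and harmonicity of $R$ give
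$$\widehat R(Y)=4\sum_{i,j,k,l}R_{ijkl}\langle\psi_j,\gamma_i\gamma_k\psi_l\rangle=4\sum_{i,j,l}R_{ijil}\langle\psi_j,\psi_l\rangle=0 .$$
Hence $\widehat R$ has at least $nd$ nonpositive eigenvalues, and $R[\cdot,\cdot]$ has at least $d$. ∎

We prove Theorem 4.3 by induction on $d$, after strengthening it to cover a Gaussian plus one atom. For a symmetric matrix $M$ and a vector $w$, define a linear functional on quartic forms by
$$L_{M,w}(Q)=Q[M,M]+Q(w).$$
If $M\succeq0$, then $3Q[M,M]=\mathbb E\,Q(g)$, where $g$ is a centred Gaussian vector with covariance $M$. Direct computation gives
$$L_{M,w}(\langle y,\cdot\rangle^4)=(y^TMy)^2+\langle y,w\rangle^4\tag{4.2}$$
and
$$L_{M,w}(\langle\ell,\cdot\rangle\,C)=\langle\ell,\Gamma(M,w)\rangle,\qquad\Gamma(M,w):=M\,C[M]+C(w)\,w.\tag{4.3}$$

We call $(M,w)$ *admissible* if $M\succeq0$ and $\Gamma(M,w)=0$. The second condition says that $L_{M,w}$ annihilates all quartic multiples of $C$. Admissibility is therefore preserved by linear changes of coordinates, and by restriction to a subspace containing $w$ and the range of $M$. It is also preserved by the scaling $(M,w)\mapsto(s^2M,sw)$, which multiplies $L_{M,w}$ by $s^4$.

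**Proposition 4.6.** *Let $C$ be any cubic form on $\mathbb R^d$, with zero set $Z$. If a quartic form $Q_0$ is nonnegative on $Z$, then $L_{M,w}(Q_0)\ge0$ for every admissible pair $(M,w)$.*

*Proof.* If $d=1$ and $C=cx^3$, admissibility gives $c(M^2+w^4)=0$. So either $Z=\mathbb R$ or $(M,w)=0$, and the claim holds. Let $d\ge2$, assume the claim in lower dimensions, and suppose that it fails for $Q_0$.

*Step 1: a nondegenerate minimum.* Let $P(x)=|x|^4$, and let $K$ be the set of functionals $L_{M,w}$ with $(M,w)$ admissible and $L_{M,w}(P)=1$. This set is compact, because
$$L_{M,w}(P)=\tfrac13\big((\operatorname{tr}M)^2+2\operatorname{tr}M^2\big)+|w|^4 .$$
After adding a small multiple of $P$ to $Q_0$, we may assume that $Q_0>0$ on $Z\setminus\{0\}$ and $\min_{L\in K}L(Q_0)<0$.

Identify quartic forms with functionals through an inner product. For $t>0$, let $L_0$ minimize $L(Q_0)-t\|L\|^2$ over $K$, and set $Q_1=Q_0-2tL_0$. Expanding the square gives
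$$(L-L_0)(Q_1)\ge t\|L-L_0\|^2\qquad(L\in K).$$
For small $t$, the form $Q_1$ is still positive on $Z\setminus\{0\}$, and $L_0(Q_1)=\min_KL(Q_1)<0$. So $Q=Q_1-L_0(Q_1)P$ satisfies
$$Q>0\text{ on }Z\setminus\{0\},\qquad L_0(Q)=0,\qquad L(Q)\ge t\|L-L_0\|^2\quad(L\in K).\tag{4.4}$$
By scaling, $L_{M,w}(Q)\ge0$ for all admissible pairs. Write $L_0=L_{M_0,w_0}$ with $(M_0,w_0)$ admissible.

*Step 2: $M_0$ is positive definite.* If $w_0\in Z\setminus\{0\}$, then $(M_0,0)$ is admissible and $L_{M_0,0}(Q)=-Q(w_0)<0$, which is impossible. Hence either $w_0=0$ or $C(w_0)\ne0$. In both cases the equation $\Gamma=0$ shows that $w_0$ lies in the range of $M_0$. In particular $M_0\ne0$.

For small $\varepsilon>0$, the form $Q-\varepsilon P$ is nonnegative on $Z$. If $M_0$ were singular, the induction hypothesis on its range would give $L_0(Q)\ge\varepsilon$. So $M_0\succ0$, and we change coordinates to make $M_0=I$. The explicit formula for $P$ is not used again.

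*Step 3: $\Gamma$ is a submersion at $(I,w_0)$.* If $C(w_0)\ne0$, the derivative of $\Gamma$ in $w$ is
$$h\mapsto C(w_0)h+3C(w_0,w_0,h)w_0 .$$
Its eigenvalues are $C(w_0)$ and $4C(w_0)$, so it is invertible.

If $w_0=0$, then $C$ is harmonic, and the derivative of $\Gamma$ in $M$ is $Y\mapsto C[Y]$. Suppose that this map is not onto. Then $C(e,\cdot,\cdot)=0$ for some unit vector $e$. Thus $C(y+se)=C(y)$, the vector $e$ lies in $Z$, and $C$ is harmonic on $e^\perp$.

For $y\in e^\perp$, write the part of $Q(y+se)$ that is even in $s$ as $q_4(y)+s^2q_2(y)+s^4Q(e)$. The quartic form
$$\widetilde Q(y)=\frac12\sum_\pm Q\Big(y\pm\frac{|y|\,e}{\sqrt{d+1}}\Big)=q_4(y)+\frac{|y|^2q_2(y)}{d+1}+\frac{|y|^4Q(e)}{(d+1)^2}$$
is nonnegative on $Z\cap e^\perp$. By induction, $\mathbb E\,\widetilde Q(g)\ge0$ for a standard Gaussian vector $g$ in $e^\perp$. We have $\mathbb E\,|g|^2q_2(g)=(d+1)\,\mathbb E\,q_2(g)$ and $\mathbb E\,|g|^4=(d-1)(d+1)$. Therefore
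$$3L_0(Q)=\mathbb E\,q_4(g)+\mathbb E\,q_2(g)+3Q(e)=\mathbb E\,\widetilde Q(g)+\Big(3-\frac{d-1}{d+1}\Big)Q(e)>0,$$
contrary to (4.4). This proves the claim of Step 3.

The point $(I,w_0)$ is a local minimum of $L_{M,w}(Q)$ on $\{\Gamma=0\}$. By (4.3) and the Lagrange multiplier rule, there is a vector $\ell$ such that, for $R=Q-\langle\ell,\cdot\rangle C$, the function $L_{M,w}(R)$ is stationary at $(I,w_0)$. That is,
$$R[I,\cdot]=0,\qquad R(w_0,w_0,w_0,\cdot)=0.\tag{4.5}$$
So $R$ is harmonic. Moreover $L_{M,w}(R)=L_{M,w}(Q)$ for all admissible pairs.

*Step 4: the case $w_0=0$ is impossible.* Fix $w\in\mathbb R^d$. By Step 3, for small $s>0$ there is a matrix $M_s=I+O(s)$ with $M_sC[M_s]=-sC(w)w$. The pair $(M_s,s^{1/4}w)$ is admissible, so (4.5) gives
$$0\le R[M_s,M_s]+sR(w)=O(s^2)+sR(w).$$
Thus $R\ge0$ everywhere. A harmonic quartic has mean zero on the sphere, so $R=0$. But $R=Q>0$ on $Z\setminus\{0\}$, and this set is nonempty because $C$ is odd and $d\ge2$.

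*Step 5: the case $C(w_0)\ne0$ is impossible.* By (4.5),
$$L_{I+Y,\,w_0+h}(R)=H(Y,h)+O(|h|^3),\qquad H(Y,h):=R[Y,Y]+6R(w_0,w_0,h,h).$$
The symmetric matrix $R(w_0,w_0,\cdot,\cdot)$ has trace zero and annihilates $w_0\neq0$. Since $d\ge2$, it has at least two nonpositive eigenvalues. Together with Lemma 4.5, this shows that $H\le0$ on a space of dimension $d+2$.

Near $(I,w_0)$, the set $\{\Gamma=0,\ L_{M,w}(P)=1\}$ is a manifold of codimension $d+1$. This follows from Step 3, because scaling preserves the first equation and is transverse to the second. The manifold therefore has a nonzero tangent vector $(Y,h)$ with $H(Y,h)\le0$.

A smooth curve in the manifold with this velocity gives functionals $L_s=L_0+s\dot L+o(s)$ in $K$. By (4.4),
$$t\,s^2\|\dot L\|^2+o(s^2)\le L_s(Q)=L_s(R)=s^2H(Y,h)+o(s^2).$$
Hence $\dot L=0$. By (4.2), this means that
$$2|y|^2\,y^TYy+4\langle y,w_0\rangle^3\langle y,h\rangle=0\qquad\text{for all }y.$$
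For $d\ge2$ the polynomial $|y|^2$ is irreducible over $\mathbb R$, so it divides no nonzero product of real linear forms. It follows that $h=0$ and then $Y=0$, a contradiction. ∎

*Proof of Theorem 4.3.* Consider the convex cone generated by the evaluations $Q\mapsto Q(x)$ with $x\in Z$ and $|x|=1$. It is closed, because its generators form a compact subset of the hyperplane $\{L(|x|^4)=1\}$. Since $C$ is harmonic, the pair $(I,0)$ is admissible. Proposition 4.6 and the separation theorem place $L_{I,0}$ in the cone. Absorbing the coefficients into the vectors, we find $x_j\in Z\setminus\{0\}$ with
$$\sum_jQ(x_j)=Q[I,I]\qquad\text{for every quartic form }Q.\tag{4.6}$$
The choice $Q=\langle y,\cdot\rangle^4$ gives (4.1).

The passage to cubature is standard [11]. The right side of (4.6) is a fixed positive multiple of the spherical mean of $Q$. So the nodes $\pm x_j/|x_j|$, with weights proportional to $|x_j|^4$, integrate all quartic forms and all odd polynomials exactly. On the sphere, every polynomial of degree at most five is the sum of a quartic form and an odd polynomial. ∎

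### 4.2. From Cubature to the $4$-Laplacian

*Proof of Theorem 4.1.* Take a max–min point and the map $F$ given by Proposition 3.2. The cubic
$$C(x)=\sum_u\langle F(u),x\rangle^3$$
has Laplacian $6\big\langle\sum_u|F(u)|^2F(u),x\big\rangle$, which vanishes because $F$ is balanced. Let $x_j$ be the vectors of Theorem 4.3, and put $f_j=\langle F,x_j\rangle$.

The equation $C(x_j)=0$ says that $f_j$ is balanced. By (4.1),
$$\sum_jf_j^4=|F|^4\ \text{ on every node},\qquad\sum_j(\nabla f_j)^4=|\nabla F|^4\ \text{ on every edge}.\tag{4.7}$$
Theorem 2.1 then gives
$$\Lambda_4\|F\|_4^4=\sum_j\|\nabla f_j\|_4^4\ \ge\ \lambda_2(\Delta_4)\sum_j\|f_j\|_4^4=\lambda_2(\Delta_4)\|F\|_4^4 .$$
Thus $\Lambda_4=\lambda_2(\Delta_4)$, which is exactness by Proposition 3.2.

Equality must hold in each term, so every nonzero $f_j$ is a second eigenfunction of $\Delta_4$. At least one $f_j$ is nonzero, and by (3.2) it lies in the eigenspace of $\lambda_{(\mu^*,\nu^*),2}=\Lambda_4^{1/2}$.

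Finally, suppose that all second eigenfunctions are multiples of a single $f$. Then (4.7) makes $|F|$ proportional to $|f|$ and $|\nabla F|$ proportional to $|\nabla f|$. So (3.2) determines $(\mu^*,\nu^*)$. ∎

**Remark 4.7.** The same argument applies on a bounded domain $\Omega$. Given a balanced $F\in W^{1,4}(\Omega;\mathbb R^d)$, use $C(x)=\int_\Omega\langle F,x\rangle^3$. With $G=DF\,DF^T$, identity (4.6) gives
$$\sum_j|\nabla f_j|^4=\tfrac13\big((\operatorname{tr}G)^2+2\operatorname{tr}G^2\big)\le|DF|^4,$$
where $|DF|$ is the Frobenius norm. Hence the best constant $\kappa$ in $\min_c\|F-c\|_{L^4}\le\kappa\|DF\|_{L^4}$ does not depend on $d$.

### 4.3. The Other Exponents

We prove part 1 of Theorem 4.2 here. Part 2 is elementary and is proved in Appendix A.

*Proof of Theorem 4.2, part 1.* Suppose that $\Lambda_p=\lambda_2(\Delta_p)$ for all positive weights on the complete graph with $28$ nodes. We show that $p=4$. The statement then follows from Proposition 3.2 and Theorem 2.1.

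Let $e_j=(\cos\frac{j\pi}6,\sin\frac{j\pi}6)$ for $j\in\mathbb Z_{12}$, and fix $0<t<1$. Let $F$ send the $28$ nodes to the following points:

- the origin, taken at a node $o$;
- the twelve points $e_j$;
- second copies of $e_0$, $e_4$ and $e_8$;
- the twelve points $te_j$.

This map is balanced.

*A nonexpansive map into $\ell_p^n$.* Let $A\subset\mathbb R^E$ be the convex hull of the vectors $(|f(u)-f(v)|^p)_{uv}$, where $f$ ranges over the balanced scalar functions with $\|f\|_p=\|F\|_p$. The set $A$ is compact. Put $b=(|F(u)-F(v)|^p)_{uv}$.

Our assumption, applied with $\omega^p=z$, gives $\min_{a\in A}\langle z,a\rangle\le\langle z,b\rangle$ for all $z>0$. By continuity this holds for all $z\ge0$. The separation theorem then yields a point of $A$ that is entrywise at most $b$. By Carathéodory's theorem, this point is a convex combination, with coefficients $\theta_i$, of the vectors of $n=|E|+1$ functions $f_i$. The map $\Phi=(\theta_i^{1/p}f_i)_{i\le n}:V\to\ell_p^n$ satisfies
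$$\|\Phi(u)-\Phi(v)\|_p\le|F(u)-F(v)|,\qquad\sum_u\phi(\Phi(u))=0,\qquad\sum_u\|\Phi(u)\|_p^p=\|F\|_p^p .$$

The strictly convex function $c\mapsto\sum_u\|\Phi(u)-c\|_p^p$ attains its minimum $\|F\|_p^p$ at $c=0$. Its value at $c=\Phi(o)$ is no larger. Hence $\Phi(o)=0$, and $\|\Phi(u)\|_p=|F(u)|$ for all $u$.

The nodes placed at $e_j$ have a common image $y_j$, of norm one. By strict convexity of $\ell_p^n$, the node placed at $te_j$ has image $ty_j$. Put $m_j=2$ for $j\in\{0,4,8\}$ and $m_j=1$ otherwise. Then $\sum_j(m_j+t^{p-1})\phi(y_j)=0$, and Hölder's inequality gives
$$1-t\langle\phi(y_i),y_j\rangle\le\|y_i-ty_j\|_p\le|e_i-te_j|\le1-t\langle e_i,e_j\rangle+t^2/2 .$$
Since $n$ does not depend on $t$, we may let $t\to0$ along a subsequence. We obtain unit vectors $y_j\in\ell_p^n$ with
$$\sum_jm_j\phi(y_j)=0,\qquad\|y_i-y_j\|_p\le|e_i-e_j|,\qquad\langle\phi(y_i),y_j\rangle\ge\langle e_i,e_j\rangle.\tag{4.8}$$

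*Rigidity.* Multiply the last inequality by $m_i$ and sum over $i$. Both sides give zero, so equality holds for all $i$ and $j$. Consequently, whenever $e_i-e_j=se_l$ with $s>0$, we have
$$\langle\phi(y_l),y_i-y_j\rangle=s\ge\|y_i-y_j\|_p .$$
The equality case of Hölder's inequality then gives $y_i-y_j=sy_l$.

We apply this to the relations
$$e_j-e_{j+6}=2e_j,\qquad e_0-e_{10}=e_2,\qquad e_j-e_{j+4}=\sqrt3\,e_{j-1}.$$
The first gives $y_{j+6}=-y_j$. Using this, the other two relations and (4.8) give
$$y_0+y_4+y_8=0,\qquad\|y_j-y_{j+4}\|_p=\sqrt3,\qquad\phi(y_0)+\phi(y_4)+\phi(y_8)=0 .$$

Let $(\alpha,\beta,\gamma)$ be the values of one coordinate of $y_0,y_4,y_8$. Since $\phi$ is strictly superadditive on $(0,\infty)$, no two of these numbers have the same strict sign. So the triple is a permutation of $(a,-a,0)$ for some $a$, and
$$|\alpha-\beta|^p+|\beta-\gamma|^p+|\gamma-\alpha|^p=(2^{p-1}+1)\big(|\alpha|^p+|\beta|^p+|\gamma|^p\big).$$
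Summing over the coordinates gives $3^{p/2}=2^{p-1}+1$. The function $p\mapsto3^{-p/2}(2^{p-1}+1)$ is strictly convex and equals $1$ at $p=2$ and $p=4$. Hence $p=4$. ∎

## 5. Conclusions

For $p>2$, the max–min characterization of the first eigenpair in [4] has exactly one extension to a higher variational eigenvalue that holds on all graphs of a given boundary type. It is the second eigenvalue of the $4$-Laplacian without boundary. For other exponents, the second energy function without boundary computes a Hilbert-valued Poincaré constant, which can fall strictly inside the spectral gap of $\Delta_p$. In that case even an exact solution of the max–min problem does not return an eigenvalue.

These results concern global max–min points and make no claim about the convergence of the gradient flows in [4]. The proof of Theorem 4.3 is also not constructive. An efficient way to find the nodes $x_j$ would turn any max–min point of $\mathcal E_{4,2}$ into a second eigenfunction of $\Delta_4$.

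## Appendix A. Technical results

*Proof of Lemma 3.1.* Write $\mu=a\hat\mu$ and $\nu=b\hat\nu$, with $a,b>0$ and $\|\hat\mu\|_r=\|\hat\nu\|_r=1$. Setting $t=1/\lambda_{(\hat\mu,\hat\nu),k}$, we have
$$\mathcal E_{p,k}(\mu,\nu)=\frac{bt}a+\frac{a^r}r-\frac{b^r}r .$$
The choice $\mu=0$ does not change the infimum. It gives $+\infty$ unless $\nu$ is supported on fewer than $k$ nodes, and in that case $t=0$ for every $\hat\mu$.

The infimum over $a$ equals
$$\Big(1+\frac1r\Big)(bt)^{r/(r+1)}-\frac{b^r}r,$$
and for $0<t<\infty$ it is attained only at $a^{r+1}=bt$. This expression is continuous and strictly increasing in $t$. So taking the infimum over $\hat\mu$ replaces $t$ by $T_k(\hat\nu)$. The supremum over $b$ is then $T_k(\hat\nu)$. When this number is positive and finite, it is attained only at $b^r=T_k(\hat\nu)$, and there $a=b$. ∎

*Proof of Theorem 4.2, part 2.* First let $k\geq2$ and $B=\{o\}$. Join $k$ internal nodes to $o$ by edges of weight $1$, and join them to each other along a path with weights $\varepsilon$. As $\varepsilon\to0$, the quotient $\mathcal R_p$ tends to $1$ uniformly, so $\lambda_k(\Delta_p)\to1$.

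If $\|\nu\|_r=1$, some node $u$ has $\nu_u\le k^{-1/r}$. Let $\mu$ be the indicator of the edge $ou$. The functions supported at $u$ form a subspace of codimension $k-1$, so (2.1) gives $T_k(\nu)\le k^{-1/r}$. By Lemma 3.1, $S_{p,k}\le k^{-1/r}<\lambda_k(\Delta_p)^{-2/p}$ for small $\varepsilon$.

Now let $k\ge3$ and $B=\emptyset$. Take a star with centre $o$, with $k-1$ light edges of weight $1$ and $n$ heavy edges of weight $W$. The functions that are constant on $o$ and the heavy leaves form a $k$-dimensional space. On this space,
$$\|\nabla f\|_p\le\|f\|_p+(k-1)^{1/p}|f(o)|\le\Big(1+\big(\tfrac{k-1}n\big)^{1/p}\Big)\|f\|_p .$$
Choose $\theta\in(0,1)$ with $\tau:=\theta^{-1}(k-1)^{-1/r}<1$. Then choose $n$ so large that $\lambda_k(\Delta_p)^{-2/p}>\tau$ for every $W$.

If $\|\nu\|_r=1$, some light leaf $u$ has $\nu_u\le(k-1)^{-1/r}$. Let $\mu$ equal $\theta$ on $ou$, equal $\eta=((1-\theta^r)/n)^{1/r}$ on the heavy edges, and vanish elsewhere. Then $\|\mu\|_r=1$. The functions vanishing at $o$ and at the other $k-2$ light leaves form a subspace of codimension $k-1$, and on it
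$$\|f\|_\nu^2\le\max\{\tau,\ \eta^{-1}W^{-2}\}\,\|\nabla f\|_\mu^2 .$$
For large $W$, (2.1) and Lemma 3.1 give $S_{p,k}\le\tau<\lambda_k(\Delta_p)^{-2/p}$. ∎
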